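# The Cost of an Unknown Order in Contextual Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual directed acyclic graph (DAG), both the edge weights and the topological order depend on contextual features. We determine what it costs not to know that order. For a Gaussian model with unit noise variances, $m$ features and $\alpha$-Hölder weights, the minimax squared error is of order $n^{-2\alpha/(4\alpha+m)}$, against $n^{-2\alpha/(2\alpha+m)}$ when the order is given. We then study an edge that is present, with one direction, in every context. On two nodes, it can be oriented once its strength is of order $n^{-1/4}$. On $p$ nodes, reversals of other edges can conceal its direction, and the exponent of $n$ itself depends on $p$. It exceeds $\alpha/(4\alpha+m)$ for every $p$ and converges to that value as $p$ grows.

## 1 INTRODUCTION

Learning a linear DAG involves two tasks: ordering the nodes, and regressing each node on its predecessors. When the weights depend on external features, it is common to assume that the order is fixed and known (Ni et al., 2019). Thompson et al. (2024) removed both assumptions. Their contextual DAG relates variables $x\in\mathbb R^p$ to features $z\in\mathbb R^m$ through
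$$x=W(z)^\top x+\varepsilon,\tag{1}$$
where $W(z)=(w_{jk}(z))$ is acyclic for each $z$, but different contexts may require different orders.

Their experiments include an oracle that receives the true order in each context. Its advantage shrinks as the sample grows. This paper asks how large that advantage is in the minimax sense, and whether it extends to edges that never reverse.

Two nodes illustrate the difficulty. With standard Gaussian noise, deleting an edge of weight $\beta$ changes the distribution by $\beta^2/2$ in Kullback–Leibler (KL) divergence. Reversing it changes the distribution by only $\beta^4/2$. The theory of fixed DAGs usually excludes weak edges by assuming a minimum edge strength. Here weak edges are unavoidable, because a continuous edge can reverse only by passing through zero.

We make three contributions:

1. We find the minimax rate, up to constants, when the order is known, unknown but fixed, and unknown and varying.
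2. We construct a test that orients an edge present in all contexts at a polynomially smaller strength than an edge confined to a small region requires.
3. We show that this gain in the exponent tends to zero as $p$ grows, for every test.

All of our statements concern the parameters of (1) and need no causal interpretation.

## 2 PROBLEM SETTING

### 2.1 Model

We observe $n$ independent copies of $(x,z)$, where $z$ is uniform on $[0,1]^m$ and $\varepsilon\sim N(0,I)$ is independent of $z$. Fix $p\ge2$, $m\ge1$ and $\alpha,L>0$, and put $\ell=\lceil\alpha\rceil-1$. The class $\mathcal F$ contains the functions $W$ such that:

- $W(z)$ is acyclic for every $z$;
- each entry has partial derivatives of orders $0,\dots,\ell$ bounded by $L$;
- the derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$.

The subclass $\mathcal F_{\rm fix}$ contains those $W$ for which one topological order is valid at every $z$.

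Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $(p,m,\alpha,L)$. We take $n$ sufficiently large throughout.

The covariance of $x$ given $z$ is $\Sigma=(I-W)^{-\top}(I-W)^{-1}$. Since $(I-W)^{-1}=\sum_{k<p}W^k$, it is a polynomial in $W$. Hence $\Sigma(z)$ is $\alpha$-Hölder. Also, for a constant $\kappa$, every DAG with entries bounded by $L$ has its covariance in
$$\mathcal K=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$

### 2.2 Estimation Problem

The risk of an estimator is $\operatorname E\int\|\hat W(z)-W(z)\|_F^2\,dz$. Let $\mathcal R_{\rm var}$ and $\mathcal R_{\rm fix}$ be the minimax risks over $\mathcal F$ and $\mathcal F_{\rm fix}$. Let $\mathcal R_{\rm known}$ be the minimax risk over $\mathcal F$ when the estimator also receives a measurable map $z\mapsto\pi(z)$ of valid orders.

### 2.3 Orientation Problem

Call the edge between nodes 1 and 2 *persistent* with strength $\beta>0$ if $|w_{12}(z)|+|w_{21}(z)|\ge\beta$ for all $z$. Continuity and acyclicity force it to have the same direction everywhere. Thus $W$ lies in one of
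$$\mathcal F_+(\beta)=\{W\in\mathcal F:\inf_z|w_{12}(z)|\ge\beta\},\qquad \mathcal F_-(\beta)=\{W\in\mathcal F:\inf_z|w_{21}(z)|\ge\beta\}.$$
The *orientation threshold* $\beta_n$ is the infimum of the $\beta$ for which some test distinguishes these classes with both worst-case error probabilities at most $1/4$.

## 3 ESTIMATING THE GRAPH

### 3.1 Order Selection

A *prefix* of an order is a set formed by its first few nodes. An order is valid exactly when no edge enters any of its prefixes. Proposition 1 measures violations using the covariance alone. Proposition 2 shows that a single order is nearly valid throughout a small cube. Both are proved in Appendix A.

**Proposition 1.** *For $W\in\mathcal F$ and any set $S$ of nodes,*
$$f_S(z):=\log\det\Sigma_{SS}(z)\asymp\sum_{j\notin S,\ k\in S}w_{jk}(z)^2.$$

**Proposition 2.** *For $W\in\mathcal F$ and any cube $Q\subseteq[0,1]^m$ of side $h$, there is an order $\tau_Q$ such that $|w_{jk}|\le Ch^\alpha$ on $Q$ whenever $k$ precedes $j$. In particular, $f_S\le Ch^{2\alpha}$ on $Q$ for every prefix $S$ of $\tau_Q$.*

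For an order $\pi$ and a covariance $\Sigma$, let $V_\pi(\Sigma)$ be the DAG whose $k$th column contains the coefficients from regressing node $k$ on its predecessors. Partition $[0,1]^m$ into cubic *cells* of side $h$, with $1/h$ an integer. Let $(\psi_{Q,u})_u$ be an $L^2(Q)$-orthonormal basis of the polynomials of degree at most $\ell$, extended by zero outside the cell $Q$.

**Algorithm 1.** Split the sample into halves $I_1$ and $I_2$.

1. For $z\in Q$, let $\hat\Sigma(z)$ be the Frobenius projection onto $\mathcal K$ of
$$\sum_u\psi_{Q,u}(z)\,\frac1{|I_1|}\sum_{i\in I_1}\psi_{Q,u}(z_i)\,x_ix_i^\top.$$
2. Define the scores
$$\xi_S(x,z)=\log\det\hat\Sigma_{SS}(z)+x_S^\top\hat\Sigma_{SS}(z)^{-1}x_S-|S|,\qquad Y_{Q,S}=\frac1{|I_2|h^m}\sum_{i\in I_2:\,z_i\in Q}\xi_S(x_i,z_i).$$
3. In each cell, choose the order $\hat\pi_Q$ that minimizes the sum of $Y_{Q,S}$ over its prefixes $S$.
4. Output $\hat W(z)=V_{\hat\pi_Q}(\hat\Sigma(z))$ for $z\in Q$.

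The output is exactly acyclic in every context.

### 3.2 Minimax Rates

Theorem 1 gives the three rates. Its proof is in Appendix B.

**Theorem 1.** *For all $p\ge2$, $m\ge1$ and $\alpha,L>0$,*
$$\mathcal R_{\rm known}\asymp n^{-\frac{2\alpha}{2\alpha+m}},\qquad \mathcal R_{\rm fix}\asymp n^{-\frac{2\alpha}{2\alpha+m}}+n^{-\frac12},\qquad \mathcal R_{\rm var}\asymp n^{-\frac{2\alpha}{4\alpha+m}}.$$
*Algorithm 1 attains the last rate with $h\asymp n^{-1/(4\alpha+m)}$.*

An unknown fixed order leaves the rate unchanged when $m\ge2\alpha$. An unknown varying order always slows it. Relative to the oracle, the sample size needed for risk $\delta$ is multiplied by a factor of order $1/\delta$, whatever $\alpha$ and $m$ are. For Lipschitz weights and two features, the three rates are $n^{-1/2}$, $n^{-1/2}$ and $n^{-1/3}$.

## 4 ORIENTING A PERSISTENT EDGE

The lower bound on $\mathcal R_{\rm var}$ uses edges of strength about $n^{-\alpha/(4\alpha+m)}$, each confined to one cell. A persistent edge affects all $n$ observations, so one might expect its threshold to be $n^{-1/4}$. The exponents
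$$\gamma(d)=\frac{\alpha}{4\alpha+m(1-1/d)},\qquad d\ge1,$$
interpolate between these two values, decreasing from $\gamma(1)=1/4$ to $\gamma(\infty)=\alpha/(4\alpha+m)$.

### 4.1 Upper Bound

Theorem 2 shows that persistence always helps. Its proof is in Appendix C.

**Theorem 2.** *Let $D=\max(2^{p-2},m/\alpha)$. Then $cn^{-1/4}\le\beta_n\le Cn^{-\gamma(D)}$. If $p=2$, then $\beta_n\asymp n^{-1/4}$.*

If the edge is $1\to2$, then in each cell some set containing 1 but not 2 has a small value of $f_S$. That set can change between cells, and the cells are too small for it to be identified. The test therefore multiplies weak evidence over all such sets before it averages over cells.

### 4.2 Lower Bound

Theorem 3 shows that the benefit of persistence fades with the number of nodes. Its proof is in Appendix D.

**Theorem 3.** *There is a constant $C_0$, depending only on $m$ and $\alpha$, with the following property. If $d\ge\max(2,m/(4\alpha))$ is an integer and $p\ge C_0d^2$, then $\beta_n\ge cn^{-\gamma(d)}$.*

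The construction surrounds the persistent edge with weak paths that reverse at random between small regions. Their orientations offset the effect of the persistent edge on the variances, up to moments of order $d-1$. The weight of the persistent edge is constant in $z$ up to a factor $1+o(1)$.

Since $\gamma(d)-\gamma(\infty)$ is of order $1/d$, the two theorems combine as follows.

**Corollary 1.** *With constants $c,C>0$ that depend only on $m$ and $\alpha$,*
$$\frac{\alpha}{4\alpha+m}+c\,2^{-p}\le\liminf_{n\to\infty}\frac{\log(1/\beta_n)}{\log n}\le\limsup_{n\to\infty}\frac{\log(1/\beta_n)}{\log n}\le\frac{\alpha}{4\alpha+m}+\frac C{\sqrt p}.$$

No single exponent is therefore correct for all large $p$. For Lipschitz weights and two features, the exponent is $1/4$ on two nodes and approaches $1/6$ without reaching it.

The varying order is responsible for this effect. On $\mathcal F_{\rm fix}$, one can compare the $L^2$ norms of $\hat w_{12}$ and $\hat w_{21}$. By Theorem 1 and Markov's inequality, this orients the edge at strength $C(n^{-1/4}+n^{-\alpha/(2\alpha+m)})$ for every $p$.

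## 5 RELATED WORK

Thompson et al. (2024) introduced model (1) with a varying order and analyzed the optimization of their estimator. Their simulated weights jump to zero at a threshold, and their metrics concern edge sets, so our lower bounds do not conflict with their experiments. Their clustered baseline resembles Algorithm 1 in using one order per region. Back and Choi (2026) give a Bayesian method for spatially varying orders, while Chang and Taskin (2026) study multiple DAGs with a common order. We know of no earlier minimax rates for a varying order.

For fixed DAGs with equal noise variances, Peters and Bühlmann (2014) proved identifiability, and Chen et al. (2019) recovered the order from conditional variances. Our prefix scores build on that principle. Gao et al. (2022) and Daskalakis et al. (2025) studied sample complexity under a minimum strength for all edges. The latter paper is closest to ours. It shows that the sample size scales with the inverse fourth power of that strength, so the exponent $1/4$ for fixed DAGs is not new. In these results, the number of nodes does not affect the exponent.

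The rate with known order is the classical one of Stone (1982). Lower bounds from moment-matched priors appear in Lepski et al. (1999) and Cai and Low (2011). The former also obtain exponents containing $1-1/d$, for estimating an $L_d$ norm with $d$ even. In our problem, $d$ is governed by the size of the graph. Our use of paths is motivated by the fact that reversing a cycle can preserve the distribution of a cyclic linear model (Lacerda et al., 2008).

## 6 SUMMARY

An unknown, varying order changes the minimax exponent for contextual DAGs from $2\alpha/(2\alpha+m)$ to $2\alpha/(4\alpha+m)$. It also obscures edges that never reverse, whose orientation exponent depends on the number of nodes. We have determined that exponent for $p=2$ and in the limit $p\to\infty$. Its exact value for each $p\ge3$ remains open, as does the gap between $2^{-p}$ and $p^{-1/2}$ in Corollary 1. Our procedures use $\alpha$ and $L$, and their running time is exponential in $p$.

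## A PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Let $T=S^c$. We have $\det\Sigma=1$, so both sides vanish if $S$ or $T$ is empty. Otherwise put $A=I-W_{TT}$. Since $W_{TT}$ is nilpotent, $\det A=1$, and both $A$ and $A^{-1}$ have bounded norm. Jacobi's identity for complementary minors gives
$$\det\Sigma_{SS}=\det(\Sigma^{-1})_{TT}=\det(AA^\top+W_{TS}W_{TS}^\top)=\det(I+BB^\top),\qquad B=A^{-1}W_{TS}.$$
As $B$ is bounded, $\log\det(I+BB^\top)\asymp\|B\|_F^2\asymp\|W_{TS}\|_F^2$. ∎

*Proof of Proposition 2.* Among the interior points of $Q$, choose $z_0$ at which $W$ has the most nonzero entries. Let $\tau_Q$ be a topological order of $W(z_0)$. The nonzero entries remain nonzero near $z_0$. By maximality, every other entry vanishes on a neighborhood of $z_0$, so its Taylor polynomial at $z_0$ is zero. Taylor's theorem bounds such an entry by $Ch^\alpha$ on $Q$. The last claim follows from Proposition 1. ∎

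## B PROOF OF THEOREM 1

### B.1 Preliminary Lemmas

The first lemma controls regression along an imperfect order. The second controls the covariance estimate and the scores.

**Lemma 1.** *For $W\in\mathcal F$, any $z$, any order $\pi$ and any $\hat\Sigma\in\mathcal K$,*
$$\|V_\pi(\hat\Sigma)-W(z)\|_F^2\le C\|\hat\Sigma-\Sigma(z)\|_F^2+C\sum_{S\text{ prefix of }\pi}f_S(z).$$

*Proof.* Delete from $W$ the edges that point backward in $\pi$, obtaining $W'$ with covariance $\Sigma'$. Every deleted edge enters a prefix, so Proposition 1 bounds $\|W-W'\|_F^2$ by the last term. The covariance is a polynomial in the weights, so $\|\Sigma-\Sigma'\|_F\le C\|W-W'\|_F$. Finally, $V_\pi(\Sigma')=W'$, and the smooth map $V_\pi$ is Lipschitz on the compact convex set $\mathcal K$. The triangle inequality completes the proof. ∎

**Lemma 2.** *Let $E_Q=\sup_{z\in Q}\|\hat\Sigma(z)-\Sigma(z)\|_F^2$, and let $\bar f_{Q,S}$ be the average of $f_S$ over $Q$.*

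*(a) $\operatorname E E_Q\le C(h^{2\alpha}+(nh^m)^{-1})$.*

*(b) If $nh^{m+2\alpha}/\log n\to\infty$, then $\max_QE_Q\le Ch^{2\alpha}$ with probability tending to one, uniformly over $\mathcal F$.*

*(c) Let $S\ne\emptyset$. Given $\hat\Sigma$ and the event $z\in Q$, the score $\xi_S$ of a fresh observation has mean in $[\bar f_{Q,S},\bar f_{Q,S}+CE_Q]$, variance in $[c,C]$, and third absolute moment at most $C$.*

*Proof.* Projecting onto $\mathcal K$ cannot increase the error, so consider the unprojected estimate. Its mean is the cellwise polynomial projection of $\Sigma$. Since $|\psi_{Q,u}|\le Ch^{-m/2}$, this projection is bounded in supremum norm, and its bias is at most $Ch^\alpha$. Each estimated coefficient has variance at most $C/n$. This proves (a).

The entries of $h^{m/2}\psi_{Q,u}(z)xx^\top$ have $k$th absolute moments at most $k!\,C^kh^m$. By Bernstein's inequality, each sample mean deviates by more than $h^{m+\alpha}$ with probability at most $2\exp(-cnh^{m+2\alpha})$. A union bound gives (b).

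For (c), let $\lambda_k\in[\kappa^{-2},\kappa^2]$ be the eigenvalues of $\hat\Sigma_{SS}^{-1}\Sigma_{SS}$ at $z$. Given $z$, the score has mean $f_S(z)+\sum_k(\lambda_k-1-\log\lambda_k)$ and variance $2\sum_k\lambda_k^2$. The sum in the mean lies in $[0,CE_Q]$. The moment bounds follow from $|\xi_S|\le C(1+\|x\|^2)$. ∎

### B.2 Proof of Main Result

**Upper bounds.** Suppose $nh^m\ge1$. Lemma 2 gives
$$\operatorname E|Y_{Q,S}-\bar f_{Q,S}|\le C\big(h^{2\alpha}+(nh^m)^{-1/2}\big).$$
Comparing $\hat\pi_Q$ with the order $\tau_Q$ of Proposition 2 yields
$$\sum_{S\text{ prefix of }\hat\pi_Q}\bar f_{Q,S}\le Ch^{2\alpha}+2\sum_S|Y_{Q,S}-\bar f_{Q,S}|.$$
Integrating Lemma 1 bounds the risk by $C(h^{2\alpha}+(nh^m)^{-1/2})$. The choice $h\asymp n^{-1/(4\alpha+m)}$ gives the bound on $\mathcal R_{\rm var}$.

For the other two bounds, take $h\asymp n^{-1/(2\alpha+m)}$. With a known order, output $V_{\pi(z)}(\hat\Sigma(z))$. The last term in Lemma 1 vanishes, and Lemma 2(a) applies.

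On $\mathcal F_{\rm fix}$, select one order using the pooled scores $h^m\sum_QY_{Q,S}$. These estimate $\int f_S$ with mean absolute error at most $C(h^{2\alpha}+(nh^m)^{-1}+n^{-1/2})$. Comparison with the true order, whose prefixes have $f_S=0$, gives the same bound on the risk.

**Lower bounds.** We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose that $M$ bits determine $W$ on $M$ disjoint regions. If flipping any bit changes $W$ by at least $\Delta$ in squared $L^2$ norm and changes the law of the sample by at most $1/2$ in KL divergence, then the minimax risk is at least $cM\Delta$.

Leave nodes $3,\dots,p$ isolated. The edge $1\to2$ of weight $\beta$ has covariance $\left(\begin{smallmatrix}1&\beta\\ \beta&1+\beta^2\end{smallmatrix}\right)$. Its reversal has precision $\left(\begin{smallmatrix}1&-\beta\\ -\beta&1+\beta^2\end{smallmatrix}\right)$. Both determinants are one and the product has trace $2+\beta^4$, so the KL divergence is $\beta^4/2$.

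In each cell, place a rescaled smooth bump of height $\eta h^\alpha$ supported in its interior. For a small constant $\eta$, the first two families below lie in $\mathcal F$ and have $M\Delta\ge c\eta^2h^{2\alpha}$.

- Let each bit decide whether its bump is assigned to $w_{12}$ or to $w_{21}$. The divergence is at most $C\eta^4nh^{4\alpha+m}$. Taking $h\asymp n^{-1/(4\alpha+m)}$ bounds $\mathcal R_{\rm var}$.
- Let each bit decide whether its bump is assigned to $w_{12}$ or omitted. The divergence is at most $C\eta^2nh^{2\alpha+m}$, and one order serves the whole family. Taking $h\asymp n^{-1/(2\alpha+m)}$ bounds both $\mathcal R_{\rm known}$ and $\mathcal R_{\rm fix}$.
- Let a single bit orient a constant edge of weight $n^{-1/4}$. This gives $\mathcal R_{\rm fix}\ge cn^{-1/2}$. ∎

## C PROOF OF THEOREM 2

The divergence $n\beta^4/2$ and Pinsker's inequality give $\beta_n\ge cn^{-1/4}$. If $p=2$, then $\operatorname E x_1^2=1$ on $\mathcal F_+(\beta)$ and $\operatorname E x_1^2\ge1+\beta^2$ on $\mathcal F_-(\beta)$, where $x_1$ denotes the first variable. Its sample second moment therefore gives $\beta_n\le Cn^{-1/4}$.

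For general $p$, let $\mathcal S$ be the collection of the $J=2^{p-2}$ sets that contain 1 but not 2. Choose
$$h\asymp n^{-\gamma(D)/\alpha},\qquad N=\lfloor nh^m/(8J)\rfloor,\qquad t=\sqrt N\,h^{2\alpha},\qquad\beta=Kh^\alpha,$$
where $K$ is a large constant. Then $t\asymp h^{m/(2D)}\to0$. Also $Nh^{2\alpha}\asymp h^{-2\alpha+m/D}\ge h^{-\alpha}$. Hence $N^{-1/2}=o(t)$, and Lemma 2(b) applies.

By that lemma and a Chernoff bound, with probability tending to one, $\max_QE_Q\le Ch^{2\alpha}$ and every cell contains at least $JN$ observations from $I_2$. Condition on $\hat\Sigma$ and on the cell memberships, and suppose both events hold.

Give each pair $(Q,S)$ with $S\in\mathcal S$ its own batch of $N$ observations from $I_2$ in $Q$. Define
$$B_{Q,S}=\operatorname{sign}\big(h^{2\alpha}+\text{the batch average of }\xi_S\big),\qquad\mu_{Q,S}=\operatorname EB_{Q,S}.$$
These signs are independent. Write $a_{Q,S}$ and $\sigma_{Q,S}^2$ for the mean and variance in Lemma 2(c), and $\Phi$ for the standard normal distribution function. The Berry–Esseen theorem gives
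$$\mu_{Q,S}=2\Phi\Big(\frac{\sqrt N\,(h^{2\alpha}+a_{Q,S})}{\sigma_{Q,S}}\Big)-1+O(N^{-1/2}).$$
For large $n$, this has three consequences, with constants $c_1,C_1$ independent of $K$.

1. Every $\mu_{Q,S}$ is positive, because $a_{Q,S}\ge0$ and $N^{-1/2}=o(t)$.
2. On $\mathcal F_+(\beta)$, each cell has a set $S$ with $\mu_{Q,S}\le C_1t$. Indeed, for large $K$, Proposition 2 forces 1 to precede 2 in $\tau_Q$. Some $S\in\mathcal S$ is then a prefix of $\tau_Q$, and $a_{Q,S}\le Ch^{2\alpha}$.
3. On $\mathcal F_-(\beta)$, every $\mu_{Q,S}$ is at least $c_1K^2t$. Indeed, the edge $2\to1$ enters $S$, so $f_S\ge c\beta^2$.

Consider the statistic
$$Z_Q=\prod_{S\in\mathcal S}B_{Q,S}-C_1t\sum_{S\in\mathcal S}\ \prod_{S'\in\mathcal S\setminus\{S\}}B_{Q,S'}.$$
It satisfies $|Z_Q|\le2$ for large $n$, and
$$\operatorname EZ_Q=\Big(\prod_S\mu_{Q,S}\Big)\Big(1-\sum_S\frac{C_1t}{\mu_{Q,S}}\Big).$$
This mean is nonpositive on $\mathcal F_+(\beta)$. On $\mathcal F_-(\beta)$, it is at least $\frac12(c_1K^2t)^J$ once $c_1K^2\ge2JC_1$.

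The average of $Z_Q$ over the cells has standard deviation at most $2h^{m/2}\le Ct^D\le Ct^J$. Declare $2\to1$ when this average exceeds $\frac14(c_1K^2t)^J$. By Chebyshev's inequality, each error probability is at most $CK^{-4J}+o(1)$, which is below $1/4$ for large $K$. ∎

## D PROOF OF THEOREM 3

### D.1 Preliminary Lemmas

The first lemma constructs orientations with matching moments. The second converts matching moments into statistical closeness.

An *$r$-bundle* between nodes 1 and $j$ consists of $r$ internally disjoint paths joining them, each with $r+2$ edges. An orientation $s$ of its edges is *admissible* if none of these paths is directed from one end to the other. Let $\mathcal A$ be the set of admissible orientations and $v(s)$ the vector of in-degrees. Write $e=e_j-e_1$, where $e_k$ is a standard basis vector.

**Lemma 3.** *For each $r\ge1$, there is $\delta_r>0$ with the following property. For $|\delta|\le\delta_r$, there is a distribution $\mu_\delta$ on $\mathcal A$ such that $v(s)+\delta e$, with $s\sim\mu_\delta$, has the same moments up to order $r$ as $v(s')$ with $s'$ uniform on $\mathcal A$.*

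*Proof.* Let $F$ be a polynomial of degree at most $r$ that vanishes on $v(\mathcal A)$. We first show that
$$F(v(s)+Te)=0\quad\text{for all }s\in\mathcal A\text{ and }T\in\mathbb R.\tag{2}$$

Encode path $i$ by $s^i\in\{0,1\}^{r+2}$, where 1 means that an edge points toward $j$. Then $v$ is affine in $s$, and $s$ is admissible exactly when no $s^i$ is constant.

A polynomial of degree at most $r$ that vanishes on the nonconstant strings in $\{0,1\}^{r+2}$ also vanishes on the constant strings. To see this, fix the last coordinate. The alternating sum over the other $r+1$ coordinates is zero, and it includes exactly one constant string. Applying this fact to one path at a time shows that $F(v(s))=0$ for every orientation $s$.

Write $v(s)=v(0)+\sum_iu_i(s^i)$, where $u_i$ equals $0$ on the all-zero string and $e$ on the all-one string. Fix $s$. For $\lambda\in\{0,1\}^r$, use $\lambda_i^2=\lambda_i$ to expand
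$$F\Big(v(0)+\sum_i\lambda_iu_i(s^i)+Te\Big)=\sum_{I\subseteq\{1,\dots,r\}}G_I(T)\prod_{i\in I}\lambda_i,\qquad\deg G_I\le r-|I|.$$
Let $\lambda$ be the indicator of $I$ and let $T\in\{0,\dots,r-|I|\}$. The argument of $F$ is then an in-degree vector: keep the paths in $I$, set $T$ other paths to all ones, and set the rest to all zeros. So the left side vanishes. By induction on $|I|$, each $G_I$ has $r-|I|+1$ roots and is identically zero. Taking $\lambda=(1,\dots,1)$ proves (2).

Now define a functional on the polynomials of degree at most $r$ by
$$\mathcal L_\delta(F)=\frac1{|\mathcal A|}\sum_{s\in\mathcal A}F(v(s)-\delta e).$$
By (2), it annihilates every $F$ that vanishes on $v(\mathcal A)$. It is therefore a linear combination of evaluations, $\mathcal L_\delta(F)=\sum_{s\in\mathcal A}\mu_\delta(s)F(v(s))$.

Applying a fixed linear right inverse to $\mathcal L_\delta-\mathcal L_0$, we can choose $\mu_\delta$ continuous in $\delta$ and uniform at $\delta=0$. It is positive for small $|\delta|$, and taking $F=1$ shows that it sums to one. Applying the identity to $F(\,\cdot+\delta e)$ gives the equality of moments. ∎

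**Lemma 4.** *Let $\Sigma_1,\dots,\Sigma_N$ have eigenvalues in $[1/2,2]$, and let $0\le\rho_i\le\rho$. For $u\in\mathbb R^p$, put*
$$P_u=\bigotimes_{i=1}^N N\big(0,\ e^{\rho_i\operatorname{diag}(u)/2}\,\Sigma_i\,e^{\rho_i\operatorname{diag}(u)/2}\big).$$
*Let $\mu,\mu'$ be distributions on $\{\|u\|\le B\}$ with equal moments up to order $r$. Suppose that $\mu$ has an atom of mass at least $1/B$. Then the squared Hellinger distance between the mixtures satisfies*
$$H^2(P_\mu,P_{\mu'})\le C(N\rho^2)^{r+1},$$
*where $C$ depends only on $p$, $r$ and $B$.*

*Proof.* We may assume that $N\ge1$ and that $N\rho^2$ is below a small constant, since otherwise the bound is trivial. Translate the atom to zero by absorbing it into the $\Sigma_i$. Their eigenvalues remain in $[1/4,4]$, and now $\|u\|\le2B$.

The likelihood ratio $\Lambda(u)=dP_u/dP_0=\prod_i\Lambda_i(u)$ extends to an entire function of $u\in\mathbb C^p$. When $\zeta=\rho\|u\|$ is small, the Gaussian density gives
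$$|\Lambda_i(u)-1|\le C\zeta(1+\|x_i\|^2)\exp\big(C\zeta(1+\|x_i\|^2)\big).$$
Thus $\operatorname E_0\Lambda_i=1$ by analytic continuation, and
$$\operatorname E_0|\Lambda_i|^2=1+\operatorname E_0|\Lambda_i-1|^2\le1+C\zeta^2.$$
It follows that $\operatorname E_0|\Lambda(u)|^2\le C$ whenever $\|u\|\le c/(\rho\sqrt N)$.

By Cauchy's formula, for $\|u\|\le2B$ the homogeneous Taylor term of degree $k$ has $L^2(P_0)$ norm at most $C(C\rho\sqrt N)^k$. The terms with $k\le r$ have equal averages under $\mu$ and $\mu'$. Summing the remaining terms gives
$$\Big\|\int\Lambda\,d\mu-\int\Lambda\,d\mu'\Big\|_{L^2(P_0)}\le C(\rho\sqrt N)^{r+1}.$$
The atom ensures $\int\Lambda\,d\mu\ge1/B$ pointwise. Hence $H^2$ is at most $B$ times the square of this norm. ∎

### D.2 Proof of Main Result

Set
$$h=n^{-\gamma(d)/\alpha},\qquad b=\eta h^\alpha,\qquad q_0=\lceil2+m/(2\alpha)\rceil,$$
where $\eta\in(0,1]$ is a small constant. No other constant below depends on $\eta$. The definitions and the condition $d\ge m/(4\alpha)$ give
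$$nh^{m+4\alpha}=h^{m/d},\qquad nh^m\ge1,\qquad nb^{2q_0}\le1.\tag{3}$$

We construct priors on $\mathcal F_+(b/2)$ and $\mathcal F_-(b/2)$. Every model under either prior will have the same correlation matrix $R(z)$, so only the variances carry information. A first set of bundles hides the leading effect of the persistent edge. Later sets hide the smaller effects created by earlier ones.

**Step 1: a partition of unity.** For each *color* $a\in\{0,\dots,m\}$, consider the open cubes
$$h\big(k+\tfrac a{m+1}\mathbf 1+(0,1)^m\big),\qquad k\in\mathbb Z^m.$$
Each coordinate of a point lies on the grid of at most one color. Every point therefore lies in a cube of some color. Put
$$\chi_a(\zeta)=\exp\Big(-\sum_{i=1}^m\sin^{-2}\big(\pi(\zeta_i-\tfrac a{m+1})\big)\Big),\qquad\omega_a(z)=b\,\frac{\chi_a(z/h)}{\sum_{a'}\chi_{a'}(z/h)},$$
with $\chi_a=0$ where a sine vanishes. Then $\sum_a\omega_a=b$. Every positive power of $\omega_a$ is smooth and vanishes to infinite order on the boundaries of the cubes of color $a$.

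For $\nu\in[0,\infty)^{m+1}$, write $\omega^\nu=\prod_a\omega_a^{\nu_a}$, and call $|\nu|=\sum_a\nu_a$ its *degree*. A *$\nu$-patch* is a nonempty intersection of one cube of each color in $\operatorname{supp}\nu$. For $\nu\ne0$, these patches partition $\{\omega^\nu>0\}$. Each has volume at most $h^m$, and at most $Ch^{-m}$ of them meet $[0,1]^m$.

**Step 2: the correlation matrix.** We build a weighted undirected graph in stages, giving each node a set of colors. Stage 1 creates nodes 1 and 2, both without colors, and joins them by an edge of weight $b=\sum_a\omega_a$.

For $q=2,\dots,q_0$, let
$$\mathcal V_q=\{\nu\in(2^{2-q}\mathbb Z_{\ge0})^{m+1}:q\le|\nu|<q+1\}.$$
For $\nu\in\mathcal V_q$, let $\mathcal J_\nu$ be the set of nodes $j\ne1$ that were created before stage $q$ and whose colors lie in $\operatorname{supp}\nu$.

Stage $q$ adds an $r_q$-bundle between 1 and $j$ for every $\nu\in\mathcal V_q$ and $j\in\mathcal J_\nu$. Its edges have weight $K_q\omega^{\nu/2}$, and its interior nodes receive the colors $\operatorname{supp}\nu$. We take $r_2=d-1$ and $r_q=q_0$ for $q>2$. The constants $K_q$ are chosen in Step 3.

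Stage 2 creates $|\mathcal V_2|d(d-1)$ nodes. Each later stage multiplies the number of nodes by at most $1+|\mathcal V_q|q_0(q_0+1)$. The total is thus at most $C_0d^2$, with $C_0$ depending only on $m$ and $\alpha$. Add isolated nodes until there are $p$.

Let $U(z)$ be the symmetric weighted adjacency matrix, and put $R(z)=I+U(z)$. Since $U=O(b)$, this is a correlation matrix for large $n$. The weight of every edge at a node contains a positive power of $\omega_a$ for each color $a$ of that node.

**Step 3: the variances.** Given an order $\pi$, let $y_k$ be the logarithm of the conditional variance of node $k$ given its predecessors under $R$. The matrix
$$\Sigma=e^{-\operatorname{diag}(y)/2}\,R\,e^{-\operatorname{diag}(y)/2}\tag{4}$$
has all conditional variances along $\pi$ equal to one. It is therefore exactly the covariance of model (1) with $W=\Psi_\pi(U):=V_\pi(\Sigma)$.

If $S$ is the set of predecessors of $k$, then $y_k=\log\det R_{S\cup\{k\},S\cup\{k\}}-\log\det R_{SS}$. Moreover,
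$$\log\det R_{SS}=\sum_{l\ge2}\frac{(-1)^{l+1}}l\operatorname{tr}(U_{SS}^l).$$
So $y$ is a sum over closed walks. A walk of length $l$ contributes $(-1)^{l+1}/l$ times the product of its weights to the node of the walk that comes last in $\pi$. Expand each product into monomials $\omega^\nu$.

Walks of length two on a stage-$q$ bundle contribute $-K_q^2\omega^\nu v(s)$ in total, where $s$ is the orientation induced by $\pi$. Consider any other walk, and let $q'$ be the latest stage among its edges. We claim that its degree is at least $q'+1$. This is clear if $q'=1$. If $q'\ge2$, the walk enters and leaves a node created at stage $q'$. These two steps contribute degree at least $q'$, and a further step contributes at least one.

Consequently, any such term with degree in $[q,q+1)$ uses only edges from stages before $q$, and its exponent lies in $\mathcal V_q$. Every edge has degree at least one, so the terms of degree at least $q_0+1$ sum to $O(b^{q_0+1})$. Therefore
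$$y=\sum_{q=2}^{q_0}\sum_{\nu\in\mathcal V_q}\omega^\nu\Big(g_\nu-K_q^2\sum_{j\in\mathcal J_\nu}v(s_{\nu,j})\Big)+O(b^{q_0+1}),$$
where the vector $g_\nu$ collects the coefficients of the other walks. It has three properties.

- It is supported on $\{1\}\cup\mathcal J_\nu$ and depends only on the relative order of these nodes. Indeed, a walk with exponent $\nu$ visits only nodes whose colors lie in $\operatorname{supp}\nu$.
- Its coordinate sum $\sigma_\nu$ does not depend on $\pi$.
- It is bounded in terms of the graph and $K_2,\dots,K_{q-1}$.

Choose $K_2,K_3,\dots$ successively so that $\delta_{\nu,j}:=-(g_\nu)_j/K_q^2$ satisfies $|\delta_{\nu,j}|\le\delta_{r_q}$ for every order. Then
$$y=\sum_{q=2}^{q_0}\sum_{\nu\in\mathcal V_q}\omega^\nu\Big(\sigma_\nu e_1-K_q^2\sum_{j\in\mathcal J_\nu}u_{\nu,j}\Big)+O(b^{q_0+1}),\qquad u_{\nu,j}=v(s_{\nu,j})+\delta_{\nu,j}(e_j-e_1).\tag{5}$$

**Step 4: the priors.** We define $\pi(z)$ by sorting real *heights* in increasing order, breaking ties by label. Node 1 has height 0, and node 2 has height $\theta\in\{+1,-1\}$.

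Proceed through the stages. On a $\nu$-patch, the nodes in $\{1\}\cup\mathcal J_\nu$ already have constant heights, so each $\delta_{\nu,j}$ is constant there. Draw $s_{\nu,j}$ from the distribution $\mu_{\delta_{\nu,j}}$ of Lemma 3. Given the earlier stages, these draws are independent across $\nu$, $j$ and patches.

Give the interior nodes of the bundle constant heights on the patch that induce $s_{\nu,j}$. This is possible whatever the heights of its ends. Each path has an interior source or sink. Assign heights inward from both ends up to the neighbors of that node, and then place it below or above both. Wherever a node has not been assigned a height, it is isolated, and we give it height 0.

Set $W(z)=\Psi_{\pi(z)}(U(z))$. This matrix is acyclic for every $z$.

**Step 5: membership in the classes.** Each $\Psi_\pi$ is analytic near zero. It equals the forward part of $U$ up to an error $O(\|U\|_F^2)$. The edge between 1 and 2 thus has weight $b+O(b^2)\ge b/2$, with its direction determined by $\theta$.

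To check smoothness where the order changes, fix $z_0$. Call a node *idle* if $\omega_a(z_0)=0$ for one of its colors. All weights at idle nodes vanish to infinite order at $z_0$. The other nodes have constant heights near $z_0$.

Let $U^\circ$ be $U$ with the edges at idle nodes removed. The position of an isolated node does not affect $\Psi_\pi$, so $\Psi_\pi(U^\circ)$ is the same for all orders that occur near $z_0$. Hence the smooth functions $\Psi_\pi(U(\cdot))$ for these orders have identical values and derivatives at $z_0$.

A function that selects among finitely many smooth functions with a common value and gradient at $z_0$ is differentiable there, with that gradient. Applying this fact successively to $W$ and its derivatives shows that $W$ is smooth. Its derivatives at $z$ are those of $\Psi_\pi(U(\cdot))$ with $\pi=\pi(z)$ held fixed.

Derivatives of order $k\le\ell+1$ are therefore at most $Cbh^{-k}$. Those of order $\ell$ differ between $z$ and $z'$ by at most
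$$Cbh^{-\ell}\min(1,\|z-z'\|/h)\le C\eta\|z-z'\|^{\alpha-\ell}.$$
For small $\eta$, the two priors are supported on $\mathcal F_+(b/2)$ and $\mathcal F_-(b/2)$.

**Step 6: indistinguishability.** Let $P^\theta$ be the law of the sample under the prior with sign $\theta$. We transform it, in a bounded number of steps, into a law that does not depend on $\theta$. The intermediate laws have covariances of the form (4), but need not come from model (1).

First delete the remainder in (5). Given all the draws, this costs at most $Cnb^{2q_0+2}$ in KL divergence, which tends to zero by (3).

Next, go through the stages in decreasing order, treating one pair $(\nu,j)$ at a time. On every $\nu$-patch, replace $u_{\nu,j}$ by $v(s')$, where $s'$ is a fresh uniform admissible orientation, independent across patches. The later stages have already been replaced. Hence the data depend on the draws $s_{\nu,j}$ only through the vectors $u_{\nu,j}$.

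To bound the cost of one replacement, condition on the contexts, the earlier stages, the other draws of the current stage, and all previous replacements. Both laws are then products over patches, and they agree outside the patches. On each patch, Lemmas 3 and 4 apply with $r=r_q$ and $\rho=K_q^2b^q$.

The number $N$ of observations in a patch is binomial with mean at most $nh^m$. Since $nh^m\ge1$, we have $\operatorname EN^{r+1}\le C(nh^m)^{r+1}$. Squared Hellinger distance is subadditive over products and jointly convex. The replacement therefore costs at most
$$H^2\le Ch^{-m}(nh^mb^{2q})^{r_q+1}.$$
For $q=2$, this equals $C\eta^{4d}$ by (3). For $q\ge3$, it is at most $Ch^{-m+2\alpha(q_0+1)}$, which tends to zero.

After all replacements, neither $R$ nor the distribution of $y$ depends on $\theta$. The triangle inequality gives
$$\operatorname{TV}(P^{+1},P^{-1})\le C\eta^{2d}+o(1)<\tfrac12$$
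for small $\eta$ and large $n$. The two worst-case error probabilities of any test then sum to more than $1/2$. Hence $\beta_n\ge b/2=\frac\eta2n^{-\gamma(d)}$. ∎
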